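# Non-linear XOR in the Horn Theory Based Approach: Decidability and Undecidability for Stratified Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Küsters and Truderung showed how to eliminate XOR from the Horn theory of a cryptographic protocol if the theory is ⊕-linear, that is, if every XOR has a ground operand. Their method excludes protocols that XOR two session-dependent values. It does not cover privacy properties, and the resulting analysis need not terminate.

We address these three limitations for *stratified* theories. In such a theory argument positions have levels, much as in a tagged protocol, and every variable is obtained by matching or by removing a mask. The intruder, the number of sessions and the size of messages are unrestricted. If all levels are finite, secrecy is decidable without any linearity assumption, although not in elementary time. If moreover, below function symbols, variables of positive level are XORed with constants only, then authentication and equivalence in the Horn model are decidable as well. Secrecy and authentication are then 2-EXPTIME-complete, as they are without XOR. Dropping the additional condition at a single level makes authentication and equivalence undecidable.

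## 1 Introduction

Tools such as ProVerif [2] describe a protocol and its Dolev-Yao intruder by Horn clauses, and prove security for any number of sessions by showing that certain facts cannot be derived. Derivability is undecidable in general. For tagged protocols, however, Blanchet and Podelski [4] proved that the analysis terminates.

The exclusive OR (XOR) does not fit into this picture. It cannot be tagged without losing its algebraic properties, and the intruder can add up messages from arbitrarily many sessions. Küsters and Truderung [18] showed that XOR can nevertheless be compiled away in *⊕-linear* theories, where every XOR has a ground operand. The reason is that an attack on such a theory never needs a sum with two summands outside a fixed finite set. This is false as soon as a protocol sends, say, a fresh nonce masked by a keyed hash of a challenge, which is a typical use of XOR. Moreover, protocols of this kind are often designed for privacy, and privacy is an equivalence property.

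We therefore ask what can be decided in the Horn theory based approach once linearity is given up.

**Contribution of this paper.** We consider *stratified* theories (Section 3). Every argument position has a level, which is a natural number or $\omega$, and the protocol nests terms in accordance with the levels. Every variable is obtained by pattern matching or by removing a mask. The intruder does not have to respect the levels.

A theory is *finitely stratified* if the level $\omega$ is not used. This condition plays the role of tagging. Such a theory is *non-accumulating* if, below function symbols, variables of positive level are XORed with constants only. This puts no restriction on the sums that are sent over the network, or on sums at level 0. Our results are as follows.

| Finitely stratified theories | Secrecy | Authentication | Equivalence |
|---|---|---|---|
| without XOR | 2-EXPTIME-complete | 2-EXPTIME-complete | decidable |
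| non-accumulating | 2-EXPTIME-complete | 2-EXPTIME-complete | decidable |
| arbitrary | decidable, not elementary | undecidable | undecidable |

The main result is the second row. We know of no published decidability result for equivalence that combines XOR, free function symbols and an unbounded number of sessions. The third row shows that the restriction on accumulation cannot simply be dropped.

For secrecy we also extend the reduction of [18]: in a stratified theory, only the variables of level $\omega$ have to be used linearly. For authentication our class is incomparable with that of [18], which permits unbounded nesting. Our procedures have not been implemented.

The positive results rest on two facts. First, every derivation is an instance of one in which the values of variables have a restricted form. In the non-accumulating case there are only finitely many such values up to linear changes of the intruder's names. Second, although the intruder's sums remain unbounded, Ramsey's theorem for vector spaces reduces membership in his knowledge to a finite linear system.

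**Related work.** Chen, van Deursen and Pang [6] optimize the reduction of [18] and treat more authentication problems by bounded verification. Decidable classes of Horn clauses with XOR that restrict the copying of variables appear in [9, 20]. Cortier, Keighren and Steel [10] decide secrecy for key management interfaces built from XOR and symmetric encryption, which corresponds roughly to our secrecy result when all levels are 0. D'Osualdo and Stutz [13] study safety properties of depth-bounded protocols in a framework that supports XOR.

Equivalence with XOR is supported by AKISS [1] for a bounded number of sessions, and by Tamarin [14] without a guarantee of termination. Recent work on XOR in ProVerif is surveyed in [12].

Replacing ill-typed subterms by new names is the usual method in typing results. Chrétien, Cortier and Delaune [7, 8] use it to decide equivalence without XOR, and we take from them the idea of typing only one of the two protocols. Malladi [19] proves a typing result with XOR in which the operands of XOR are tagged. The use of pairs of messages for equivalence comes from [3].

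The Ramsey argument in Section 5 adapts that of Klin, Kopczyński, Ochremiak and Toruńczyk [17] for infinite symmetric constraint systems. Other methods for linear algebra over infinite symmetric sets are developed in [5, 15, 21].

**Structure of this paper.** Section 2 fixes the model. Section 3 introduces stratified theories and proves the key proposition on dominated derivations. Secrecy, authentication and equivalence are treated in Sections 4, 5 and 6, and the lower bounds in Section 7. Two proofs are deferred to the appendix.

## 2 Preliminaries

### Horn theories

A signature consists of $\oplus$, $0$, finitely many constants, and finitely many free function symbols of positive arity. There is also a countably infinite set $N$ of *names*. Names belong to the intruder and do not occur in theories.

We identify terms that are equal modulo associativity and commutativity of $\oplus$ and the laws $x\oplus x=0$ and $x\oplus 0=x$. Terms then form a vector space over $\mathbb F_2$. A basis consists of the variables, the constants, the names, and the *compound* terms $f(t_1,\dots,t_n)$ with $f$ free. The basis elements of which $t$ is the XOR are its *summands*. A *sum in* $t$ is $t$ itself or an argument of a free symbol at any depth in $t$.

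A *message* is a ground term. We write $C$ for the span of the constants, and $A+B$ for $\{a\oplus b\mid a\in A,\ b\in B\}$. A *name substitution* replaces names by messages. It is linear and commutes with the function symbols.

A *Horn theory* is a finite set of clauses
$$R:\qquad I(r_1),\dots,I(r_n)\to I(r_0),$$
where $I(t)$ says that the intruder knows $t$. We call $r_1,\dots,r_n$ the *premises* and $r_0$ the *conclusion*. A clause may also carry *events* $\mathsf{begin}(\bar t)$ and $\mathsf{end}(\bar t)$ for tuples $\bar t$ of terms. All variables of a clause occur in its premises. An *instance* is a pair $(R,\theta)$, where $\theta$ maps the variables of $R$ to messages.

For a sequence $\pi=(R_1,\theta_1),\dots,(R_m,\theta_m)$ of instances, let $K_i$ be the span of $N$ and the conclusions of the first $i$ instances. The sequence is a *derivation* if the premises of the $i$th instance lie in $K_{i-1}$, for every $i$. The elements of $K_m$ are then *derivable*. Thus the rule $I(x),I(y)\to I(x\oplus y)$ is built in.

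A constant is *secret* if it is not derivable. A theory satisfies *authentication* if every derivation whose last instance carries an event $\mathsf{end}(\bar u)$ contains an instance carrying $\mathsf{begin}(\bar u)$. This is the non-injective correspondence property of [18, Section 5]. Equivalence is defined in Section 6.

### Modeling protocols

A protocol step becomes a clause whose premises are a session identifier and the messages received so far. Nonces are terms in the identifier and the earlier inputs. The intruder's cryptographic abilities are ordinary clauses, and a symbol without such clauses is private. Differently tagged uses of a primitive are written as different symbols, with the components of a plaintext as separate arguments.

As usual in this approach, the model allows a session to be continued in several ways, so it may contain false attacks. All our results concern this model.

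### Running example

In the following RFID protocol a reader sends a challenge $x$. A tag with identity $\mathit{id}$ and key $k$ chooses a nonce $n$ and answers with $\mathit{id}\oplus n$ and $h(x,k)\oplus n$. With $i$ ranging over tags and $j$ over sessions, the clauses are
$$
\begin{aligned}
I(j)&\to I(r(j)), &&(1)\\
I(i),I(j),I(x)&\to I(\mathit{id}(i)\oplus n(i,j,x)), &&(2)\\
I(i),I(j),I(x)&\to I(h(x,k(i))\oplus n(i,j,x)), &&(3)\\
I(i),I(j),I(y\oplus \mathit{id}(i)),I(y\oplus h(r(j),k(i)))&\to I(0), &&(4)\\
I(x),I(z)&\to I(h(x,z)). &&(5)
\end{aligned}
$$
Clauses (2) and (3) carry $\mathsf{begin}(i,x)$. Clause (4), the check made by the reader, carries $\mathsf{end}(i,r(j))$. None of (2)–(4) is ⊕-linear.

## 3 Dominated Derivations

In this section we show that derivations from a stratified theory can be brought into a restricted form. All our positive results depend on this.

Suppose that every variable $x$ and every argument position $(f,k)$ of a free symbol has a *level*, written $\mathrm{lv}(x)$ and $\mathrm{lv}(f,k)$, in $\mathbb N\cup\{\omega\}$. The *rank* of a compound term with head $f$ is $1+\max_k\mathrm{lv}(f,k)$, where $1+\omega=\omega$.

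**Definition 1.** A theory, given together with such levels, is *stratified* if every clause satisfies the following conditions.

- **(S1)** In the premises and the conclusion, every summand of an argument at a position of level $\ell$ is a constant, a variable of level $\ell$, or a compound term of rank at most $\ell$.
- **(S2)** Every variable $x$ is matched or masked.
  - It is *matched* if it has an occurrence inside a compound summand of a premise such that every sum containing this occurrence has only one non-ground summand.
  - It is *masked* if some premise has the form $x\oplus c\oplus t_1\oplus\dots\oplus t_p$, where $c\in C$, $p\ge0$, and the $t_j$ are compound terms of rank at most $\mathrm{lv}(x)$ whose variables have levels below $\mathrm{lv}(x)$.

The theory is *finitely stratified* if all levels are finite.

Events are not restricted. A premise $I(x)$ makes $x$ masked. Every ⊕-linear theory is stratified, with all levels equal to $\omega$.

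**Definition 2.** A level $\ell$ *accumulates* if, in some premise or conclusion, an argument at a position of level $\ell$ has a variable summand and a further non-constant summand. A theory is *non-accumulating* if it is finitely stratified and no positive level accumulates.

The running example is non-accumulating. Give level 1 to $x$, $z$, both positions of $h$ and the last position of $n$. Give level 2 to $y$ and level 0 to everything else.

The XOR variant of the Needham-Schroeder-Lowe protocol studied in [18] is non-accumulating once its three encryptions are tagged. So are the clauses for the IBM CCA interface in [18], including the non-linear ones, with all levels equal to 0.

A term such as $h(x\oplus n(j)\oplus k(i))$, with $x$ an input, does accumulate. If $x$ occurs nowhere else below a function symbol, however, we can introduce $y=x\oplus n(j)\oplus k(i)$ as a masked variable, and this accumulation disappears.

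Fix a stratified theory $T$. Call a level *thin* if it is finite and positive and does not accumulate. Call all other levels *wide*. Let $w$ be the largest number of compound summands of a sum in a premise or conclusion of $T$.

**Definition 3.** Let $\ell$ be finite. A message is *$\ell$-dominated* if

- each of its compound summands $f(u_1,\dots,u_n)$ has rank at most $\ell$, with each $u_k$ being $\mathrm{lv}(f,k)$-dominated, and
- it has at most $w$ compound summands in case $\ell$ is thin.

An instance is *dominated* if every variable of finite level $\ell$ has an $\ell$-dominated value.

Note that a dominated message may contain arbitrarily long sums of names.

Now fix a derivation $\pi=(R_1,\theta_1),\dots,(R_m,\theta_m)$. Split $N$ into infinite sets $N_0$ and $N_1$ such that all names in $\pi$ belong to $N_0$. Let $M_0$ be the space of messages with names in $N_0$. Whenever such a splitting is fixed, $K_i$ denotes the span of $N_0$ and the first $i$ conclusions. The premises of the $i$th instance still lie in $K_{i-1}$.

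**Proposition 1.** *There are dominated instances $(R_i,\theta_i')$, a linear map $\Delta$ from $M_0$ to messages that fixes $C$ and $N_0$, and a name substitution $\rho:N\to M_0$ that fixes $N_0$, such that the following holds for*
$$Z_i=\mathrm{span}\{a\oplus\Delta(a\rho)\mid a\in N_1,\ a\rho\in K_i\}.$$

*(a) $\theta_i'\rho=\theta_i$.*

*(b) $r\theta_i'\oplus\Delta(r\theta_i)\in Z_{i-1}$ for every premise or conclusion $r$ of $R_i$.*

*(c) $\pi'=(R_1,\theta'_1),\dots,(R_m,\theta'_m)$ is a derivation. The span $K_i'$ of $N$ and its first $i$ conclusions contains $\Delta(K_i)$ and $Z_i$.*

The idea is to split the value of each variable into a part $b$ that the intruder already knows and a part that fits the level of the variable. We replace $b$ by a new name $a$, which $\rho$ maps back to $b$. This changes the messages on the network, but only by the differences $a\oplus\Delta(b)$, and the intruder knows these in time.

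**Proof of Proposition 1.** Let $G_\ell$ be the set of messages in $M_0$ whose summands are constants or compound terms of rank at most $\ell$, with at most $w$ compound summands if $\ell$ is thin. We have $G_\ell+C=G_\ell$, and $G_\ell$ is a subspace if $\ell$ is wide. The splitting of values is provided by the following lemma, which is proved in Appendix A.

**Lemma 1.** *For every variable $x$ of $R_i$ we have $x\theta_i\in K_{i-1}+G_{\mathrm{lv}(x)}$.*

We define $\Delta$ together with maps $\delta_\ell$ on $M_0$. The map $\Delta$ is linear, fixes the constants and $N_0$, and satisfies
$$\Delta(f(u_1,\dots,u_n))=f\big(\delta_{\mathrm{lv}(f,1)}(u_1),\dots,\delta_{\mathrm{lv}(f,n)}(u_n)\big).\tag{6}$$
For finite $\ell$ we proceed by induction. If the $\delta_k$ with $k<\ell$ are defined, then (6) defines $\Delta$ on $G_\ell$. Each level takes its new names from its own infinite subset of $N_1$.

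*Case 1: $\ell$ is wide.* Choose a basis of $G_\ell$. For $i=0,\dots,m$ in turn, extend it by vectors from $K_i$ to a basis of $K_i+G_\ell$. Finally extend it to a basis of $M_0$. For every added vector $b$ take a new name $a$, and put $\delta_\ell(b)=a$ and $a\rho=b$. Let $\delta_\ell$ agree with $\Delta$ on $G_\ell$, and extend it linearly.

*Case 2: $\ell$ is thin.* Again let $\delta_\ell$ agree with $\Delta$ on $G_\ell$. From every coset of $C$ outside $G_\ell$ choose a representative $u$. Write $u=b\oplus g$ with $g\in G_\ell$ and $b\in K_i$, for the least possible $i$. If there is no such $i$, let $b=u$ and $g=0$. Take a new name $a$, and put
$$a\rho=b,\qquad \delta_\ell(u\oplus c)=a\oplus\Delta(g)\oplus c\quad\text{for } c\in C.$$

Finally, let $\delta_\omega=\Delta$. Then (6) defines $\Delta$ on terms of rank $\omega$ by induction on their size. For the unused names $a\in N_1$ put $a\rho=0$.

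**Lemma 2.** *Let $u\in M_0$.*

*(i) If $\ell$ is finite, then $\delta_\ell(u)$ is $\ell$-dominated.*

*(ii) $\Delta(u)\rho=u$ and $\delta_\ell(u)\rho=u$.*

*(iii) If $u\in K_i+G_\ell$, then $\delta_\ell(u)\oplus\Delta(u)\in Z_i$.*

*Proof.* For finite $\ell$, both cases give $\delta_\ell(u)=v\oplus\Delta(g)$, where $v$ is an XOR of new names, $g\in G_\ell$, and $u=v\rho\oplus g$. Claims (i) and (ii) follow from this and (6), by induction along the definition.

Suppose that $u\in K_i+G_\ell$ with $\ell$ finite. Then every summand $a$ of $v$ satisfies $a\rho\in K_i$. In Case 1 this holds by the choice of the basis, and in Case 2 because the index was chosen least. Hence $\delta_\ell(u)\oplus\Delta(u)=v\oplus\Delta(v\rho)\in Z_i$. For $\ell=\omega$, claim (iii) is trivial. ∎

Define $x\theta_i'=\delta_{\mathrm{lv}(x)}(x\theta_i)$.

**Lemma 3.** *In the premises and the conclusion of $R_i$, every compound subterm $t$ satisfies $t\theta_i'=\Delta(t\theta_i)$, and every argument $e$ at a position of level $\ell$ satisfies $e\theta_i'=\delta_\ell(e\theta_i)$.*

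*Proof.* We use simultaneous structural induction. The claim for $t$ follows from the claim for its arguments and (6).

Consider an argument $e$. If $\ell$ is wide, then $\delta_\ell$ is linear and agrees with $\Delta$ on constants and on compound terms of rank at most $\ell$. By (S1), the claim follows summand by summand.

If $\ell$ is thin, there are two possibilities. Either $e=x\oplus c$ with $c\in C$, and we use $\delta_\ell(u\oplus c)=\delta_\ell(u)\oplus c$. Or $e$ has no variable summand. Then $e\theta_i\in G_\ell$, so $\delta_\ell(e\theta_i)=\Delta(e\theta_i)$, and we use the linearity of $\Delta$. ∎

We now complete the proof of the proposition. By Lemma 2(i) and (ii), the new instances are dominated and (a) holds.

Let $r$ be a premise or the conclusion of $R_i$. By Lemma 3, $r\theta_i'\oplus\Delta(r\theta_i)$ is the XOR of the messages $\delta_{\mathrm{lv}(x)}(x\theta_i)\oplus\Delta(x\theta_i)$, taken over the variable summands $x$ of $r$. These lie in $Z_{i-1}$ by Lemmas 1 and 2(iii). This proves (b).

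For (c), note that $\Delta(K_i)\subseteq K_i'$ implies $Z_i\subseteq K_i'$, and that $\Delta(K_0)\subseteq K_0'$. Assume $\Delta(K_{i-1})\subseteq K'_{i-1}$. By (b), the premises of $(R_i,\theta_i')$ lie in $K'_{i-1}$. By (b) applied to the conclusion $r_0$, we have $\Delta(r_0\theta_i)\in K_i'$. Hence $\Delta(K_i)\subseteq K_i'$. ∎

## 4 The Reduction

For secrecy the intruder's names need not be kept apart, and Proposition 1 leads directly to a reduction. We use the following result of [18, Lemma 2 and Theorem 1]. From a ⊕-linear theory one can compute a theory $T^+$ such that a constant is derivable from the former modulo XOR if and only if it is derivable from $T^+$ *syntactically*, that is, with $\oplus$ treated as a free symbol.

**Theorem 1.** *Let $T$ be stratified. Suppose that every sum in a premise or conclusion has at most one summand containing a variable of level $\omega$. Then one can compute a theory from which exactly the constants derivable from $T$ are syntactically derivable. If $T$ is finitely stratified, secrecy is decidable.*

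*Proof.* For finite $\ell$, the set of $\ell$-dominated messages without names is finite and computable, by induction on $\ell$. Obtain $T^\circ$ from $T$ by replacing the variables of each finite level $\ell$ with such messages, in all possible ways, and by adding the fact $I(0)$. By assumption $T^\circ$ is ⊕-linear.

Whatever is derivable from $T^\circ$ is derivable from $T$. Conversely, let $\pi$ derive a constant $s$ from $T$. By Proposition 1(c), $\pi'$ derives $\Delta(s)=s$. Replace all names in $\pi'$ by $0$. The instances remain dominated, so we obtain a derivation of $s$ from $T^\circ$ that uses no names. Hence $(T^\circ)^+$ is the required theory.

If $T$ is finitely stratified, then $T^\circ$ is ground. We repeatedly add the conclusion of a clause whose premises lie in the span of the conclusions added so far. This terminates and decides secrecy. ∎

## 5 Authentication

The last proof does not work for authentication. Replacing names by $0$, or mapping them into any space of fixed dimension, can make a begin event equal to an end event. We therefore keep all names and exploit their symmetry.

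**Theorem 2.** *For non-accumulating theories, secrecy and authentication are decidable in doubly exponential time.*

We first solve the underlying problem of linear algebra and then prove the theorem.

### 5.1 Spans of Orbits

For a finite set $S\subseteq N$, let $V_S$ be the span of $N\setminus S$, and let $\Gamma_S$ be the group of linear bijections of $V_S$. This group acts on messages by name substitutions that fix $S$. It permutes the compound messages, and it preserves both derivations and dominated instances. For a finite set $E$ of messages put
$$\langle E\rangle_S=\mathrm{span}(V_S\cup\Gamma_SE).$$

**Proposition 2.** *One can decide whether $u\in\langle E\rangle_S$ in time polynomial in the size of the input and in $2^{d^2}$, where $d$ is the number of names occurring in $E$ and $u$.*

The proof uses the theorem of Graham, Leeb and Rothschild [16]. *For all $k\le d$ and all $q$ there is an $n$ with the following property. If the $k$-dimensional subspaces of $\mathbb F_2^n$ are colored with $q$ colors, then there is a $d$-dimensional subspace all of whose $k$-dimensional subspaces have the same color.* The size of $n$ will not matter.

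We also need a way to enlarge $S$.

**Lemma 4.** *Let $E$ be a finite set of messages, or of pairs of messages, whose names lie in a finite set $S'\supseteq S$. Let $A=S'\setminus S$, and let $B$ be a set of $|A|$ names outside $S'$. Let $E'$ consist of the images of the elements of $E$ under all injective linear maps $\mathrm{span}(A)\to\mathrm{span}(A\cup B)$. Then $\Gamma_SE=\Gamma_{S'}E'$, and $E'$ is closed under the linear bijections of $\mathrm{span}(B)$.*

*Proof.* Each of the injective maps extends to an element of $\Gamma_S$, so $\Gamma_{S'}E'\subseteq\Gamma_SE$. Conversely, let $\gamma\in\Gamma_S$. The components in $V_{S'}$ of the vectors $\gamma a$, for $a\in A$, span a space of dimension at most $|A|$. Some $\gamma'\in\Gamma_{S'}$ maps this space into $\mathrm{span}(B)$, and then $\gamma'\gamma E\subseteq E'$. The closure property is immediate. ∎

**Proof of Proposition 2.** In the notation of Lemma 4, we have $\langle E\rangle_S=\langle E'\cup A\rangle_{S'}$ and $|E'|\le2^{2|A|^2}|E|$. So we may assume the following:

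- the names of $u$ lie in $S$;
- $N\setminus S=\{b_1,b_2,\dots\}$, and the names of $E$ lie in $S\cup\{b_1,\dots,b_d\}$;
- $E$ is closed under the linear bijections of $B_d$, where $B_k=\mathrm{span}(b_1,\dots,b_k)$.

Order $V_S$ by reading $\bigoplus_j\varepsilon_jb_j$ as the number $\sum_j\varepsilon_j2^j$. For every $k$-dimensional subspace $W$ there is an order-preserving linear bijection $e_W:B_k\to W$. To obtain it, take the reduced echelon basis of $W$, with the highest index of each vector as its pivot, and map $b_1,\dots,b_k$ to this basis in increasing order. An order-preserving bijection between finite linear orders is unique. Hence
$$\alpha\circ e_W=e_{\alpha W}\quad\text{for every order-preserving linear injection }\alpha:W\to V_S.\tag{7}$$

The *support* of a message $t$ is the span of the $V_S$-components of all sums in $t$. An injective linear map $\alpha$ from the support into $V_S$ can be applied to $t$, and it carries the support of $t$ onto that of $\alpha t$.

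Let $t$ be a constant, a name in $S$, or a compound message, and let $W$ be its support. The *pattern* of $t$ is $\mathrm{pat}(t)=e_W^{-1}t$. Extend $\mathrm{pat}$ linearly to all messages, with $\mathrm{pat}(V_S)=0$. Then $\mathrm{pat}(u)=u$, and by (7) order-preserving linear injections do not change patterns. We claim that
$$u\in\langle E\rangle_S\iff u\in\mathrm{span}\,\mathrm{pat}(E).\tag{8}$$
The right-hand side can be checked by Gaussian elimination, so this proves the proposition.

Let $\gamma\in\Gamma_S$, $t\in E$ and $W=\gamma B_d$. Then $\gamma_0=e_W^{-1}\gamma$ is a linear bijection of $B_d$, and $\gamma t=e_W\gamma_0t$. Thus $\mathrm{pat}(\gamma t)=\mathrm{pat}(\gamma_0t)\in\mathrm{pat}(E)$. This proves the implication from left to right.

Now let $u\notin\langle E\rangle_S$. Choose a linear functional $\varphi$ on messages that vanishes on $\langle E\rangle_S$ and has $\varphi(u)=1$. Let $P_k$ be the finite set of patterns of those summands of elements of $E$ that lie outside $V_S$ and have $k$-dimensional support. Color each $k$-dimensional subspace $W$ of $V_S$ by the tuple $(\varphi(e_Wp))_{p\in P_k}$.

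Apply the theorem of [16] for $k=1,\dots,d$ in turn, starting from a sufficiently large subspace of $V_S$. This gives a $d$-dimensional space $U$ in which the color of a subspace depends only on its dimension. For $p\in P_k$, let $\psi(p)$ be the common value of $\varphi(e_Wp)$ over the $k$-dimensional subspaces $W\subseteq U$. On basis elements with zero support let $\psi=\varphi$. Extend $\psi$ to a linear functional.

Let $s\notin V_S$ be a summand of some $t\in E$, with support $W$. By (7), $e_Us=e_{W'}\mathrm{pat}(s)$ for $W'=e_UW\subseteq U$. So $\varphi(e_Us)=\psi(\mathrm{pat}(s))$. Since $\varphi$ vanishes on $V_S$, summing over $s$ gives
$$\psi(\mathrm{pat}(t))=\varphi(e_Ut)=0.$$
On the other hand $\psi(u)=\varphi(u)=1$. Hence $u\notin\mathrm{span}\,\mathrm{pat}(E)$, which proves (8). ∎

### 5.2 Proof of Theorem 2

Let $T$ be non-accumulating. Only the order of the levels matters, and which of them is 0. So we may assume that they are bounded by the size of $T$.

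A $0$-dominated message has no compound summands, and all positive levels are thin. If $q$ is the largest arity, there are therefore at most $(1+wq)^\ell$ sums in an $\ell$-dominated message. Hence we can compute a number $D$, exponential in the size of $T$, that bounds the total number of sums in the values of the variables of a dominated instance. The supports of these values span a space of dimension at most $D$. This gives the following property.

> **(F)** Let $S\subseteq N$ be finite, and let $B$ be a set of $D$ names outside $S$. Every dominated instance is the image under an element of $\Gamma_S$ of a dominated instance with names in $S\cup B$.

Fix disjoint sets $S$ and $B$ of $D$ names each. The dominated instances with names in $S\cup B$ can be listed in doubly exponential time.

If $\pi$ violates authentication, so does the derivation $\pi'$ of Proposition 1. Indeed, if a begin event and the final end event had equal parameters in $\pi'$, applying $\rho$ would make them equal in $\pi$. After applying an element of $\Gamma_\emptyset$, we may assume that the last instance of $\pi'$ has its names in $S$.

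We try every dominated instance $J$ with names in $S$ and every event $\mathsf{end}(\bar u)$ that it carries. Call an instance *allowed* if it is dominated and does not carry $\mathsf{begin}(\bar u)$. Since $\Gamma_S$ fixes $\bar u$, it preserves allowed instances.

Start with $E=S$. Whenever an allowed instance with names in $S\cup B$ has all its premises in $\langle E\rangle_S$, add its conclusion to $E$. When nothing more can be added, $\langle E\rangle_S$ is exactly the set of messages derivable by allowed instances:

- Every element of $\langle E\rangle_S$ is derivable in this way, since such derivations are closed under $\Gamma_S$ and under concatenation.
- The converse follows by induction along a derivation, using (F) and the invariance of $\langle E\rangle_S$ under $\Gamma_S$.

So authentication fails if and only if, for some choice of $J$ and $\bar u$, the instance $J$ is allowed and its premises lie in the final $\langle E\rangle_S$. For secrecy we allow all dominated instances and test the constant in question.

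The procedure makes doubly exponentially many membership tests, each involving at most $2D$ names. Proposition 2 gives the time bound. ∎

## 6 Equivalence

Privacy properties state that the intruder cannot tell two systems apart. To express this for Horn theories, we view every clause as a service that the intruder can call.

### Equivalence of Horn theories

**Lemma 5.** *Let $R$ be a clause of a stratified theory, with premises $r_1,\dots,r_n$ and conclusion $r_0$. For messages $u_1,\dots,u_n$ there is at most one $\theta$ with $r_j\theta=u_j$ for all $j\ge1$. One can decide whether it exists, and compute it. If it exists, write $R(\bar u)=r_0\theta$. Then $R(\bar u\sigma)=R(\bar u)\sigma$ for every name substitution $\sigma$.*

*Proof.* For a matched variable, descend from the premise to the occurrence given by (S2). At each sum, XORing its value with its ground summands yields the value of the remaining summand. If that summand is compound, we also obtain the values of its arguments. The values of masked variables are then determined by induction on their levels. It remains to check the single candidate $\theta$. The last claim holds because $\theta\sigma$ matches the premises with $\bar u\sigma$. ∎

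Let $T$ and $T'$ be stratified theories with a bijection $R\mapsto R'$ between their clauses that preserves the number of premises. A *recipe* is built from names, $0$, $\oplus$ and calls $R(\xi_1,\dots,\xi_n)$. It is evaluated in $T$ using the partial functions $R$, and in $T'$ using the partial functions $R'$. It is defined only if all its subrecipes are defined.

We write $T\sqsubseteq T'$ if every recipe defined in $T$ is defined in $T'$, and any two recipes with equal values in $T$ have equal values in $T'$. The theories are *equivalent* if $T\sqsubseteq T'$ and $T'\sqsubseteq T$. Thus the intruder may make any number of adaptive calls, sees which calls are refused, and may compare any two messages that he can compute.

For the running example, let $T$ consist of (1)–(3) and (5). Let $T'$ use $\mathit{id}'(i,j)$ and $k'(i,j)$ in place of $\mathit{id}(i)$ and $k(i)$, so that every session has a tag of its own. Equivalence then says that the sessions of a tag cannot be linked. It fails here. If one tag receives the same challenge in two sessions, the four answers add up to $0$ in $T$ but not in $T'$.

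**Theorem 3.** *It is decidable whether $T\sqsubseteq T'$, for $T$ non-accumulating and $T'$ stratified. In particular, equivalence of non-accumulating theories is decidable.*

### Proof of Theorem 3

For a finite set $P$ of pairs of messages, let $L(P)$ be the span of $\Gamma_\emptyset P$ and the pairs $(a,a)$ with $a\in N$. Call $L(P)$ *functional* if it contains no pair $(0,u')$ with $u'\ne0$.

**Lemma 6.** *It is decidable whether $L(P)$ is functional.*

*Proof.* Let $S$ be a finite non-empty set of names that contains the names in $P$. Call $s$ a *candidate* if it belongs to $S$ or is a summand of a right component of $P$.

Suppose that $(0,u')\in L(P)$ with $u'\neq0$. If $u'$ has a summand that is not a name, then this summand is a $\Gamma_\emptyset$-image of a candidate. Otherwise $u'$ is itself a $\Gamma_\emptyset$-image of a name in $S$. Since $L(P)$ is invariant under $\Gamma_\emptyset$, we may assume in both cases that some candidate $s$ is a summand of $u'$.

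We test this for each candidate $s$. Let $\kappa$ be a new constant. Let $\lambda(u,u')$ be $u\oplus\kappa$ if $s$ is a summand of $u'$, and $u$ otherwise. The question is whether $\kappa\in\lambda(L(P))$.

The map $\lambda$ is linear and commutes with $\Gamma_S$, and $\lambda(a,a)=a$ for names $a\notin S$. By Lemma 4 we can compute $P'$ with $\Gamma_\emptyset P=\Gamma_SP'$. Hence
$$\lambda(L(P))=\big\langle\,\lambda(P')\cup\{\lambda(a,a)\mid a\in S\}\,\big\rangle_S,$$
and Proposition 2 applies. ∎

Let $\mathcal J$ be the finite set of dominated instances of $T$ over $D$ fixed names, with $D$ as in Section 5.2. The algorithm starts with $P=\emptyset$ and repeats the following steps.

1. If $L(P)$ is not functional, reject.
2. Using Proposition 2, look for an instance $(R,\theta)\in\mathcal J$ that has not been treated and whose premises $r_j\theta$ all lie in the left projection of $L(P)$. If there is none, accept.
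3. By enumerating $L(P)$, find pairs $(r_j\theta,u_j')\in L(P)$. If $R'(u'_1,\dots,u'_n)$ is undefined, reject. Otherwise add $(r_0\theta,R'(u'_1,\dots,u'_n))$ to $P$.

The algorithm terminates because $\mathcal J$ is finite.

By Lemma 5, the pairs of values that recipes take in $T$ and $T'$ are closed under $\Gamma_\emptyset$. They are also closed under $\oplus$. So at all times every element of $L(P)$ is the pair of values of some recipe, and a rejection is correct.

Suppose that the algorithm accepts. Then $L(P)$ is the graph of a linear map $F$, defined on a subspace of the messages, that fixes all names and commutes with $\Gamma_\emptyset$. By (F), for *every* dominated instance $(R,\theta)$ whose premises lie in the domain of $F$, both sides of
$$R'\big(F(r_1\theta),\dots,F(r_n\theta)\big)=F(r_0\theta)\tag{9}$$
are defined and equal. It remains to pass from dominated instances to arbitrary ones.

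Let $\xi$ and $\zeta$ be recipes defined in $T$. List the calls that occur in them as $\eta_1,\dots,\eta_m$, inner calls first. Evaluating these in $T$ gives a derivation $\pi$. Apply Proposition 1 to $\pi$, with $N_0$ containing the names of $\xi$ and $\zeta$. By (9) and induction, the domain of $F$ contains $K_m'$. Hence it contains $\Delta(K_m)$ and $Z_m$.

An *$i$-recipe* is an XOR of names from $N_0$ and calls $\eta_k$ with $k\le i$. The values of the $i$-recipes in $T$ are exactly the elements of $K_i$. The arguments of $\eta_{i+1}$ are $i$-recipes, and $\xi$ and $\zeta$ are $m$-recipes.

Define a name substitution $\sigma$ as follows. If $a\in N_1$ and $a\rho\in K_m$, take the least $i$ with $a\rho\in K_i$, and choose an $i$-recipe with value $a\rho$ in $T$. Let $a\sigma$ be its value in $T'$, or $0$ if it is undefined there. Let $\sigma$ fix all other names. Put $\Phi(u)=F(u)\sigma$. We prove the following by induction on $i$.

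> **(∗)** An $i$-recipe with value $u$ in $T$ is defined in $T'$ and has the value $\Phi(\Delta(u))$ there.

For $i=0$ this holds because $\Phi$ and $\Delta$ fix $N_0$. Assume (∗) for $i$. If $a\in N_1$ and $a\rho\in K_i$, then $\Phi(a)=a\sigma=\Phi(\Delta(a\rho))$. So $\Phi$ vanishes on $Z_i$.

Write $R,\theta,\theta'$ for $R_{i+1},\theta_{i+1},\theta'_{i+1}$. By Proposition 1(b),
$$\Phi(r_j\theta')=\Phi(\Delta(r_j\theta))\qquad(0\le j\le n).$$
For $j\ge1$, the right-hand side is the value in $T'$ of the $j$th argument of $\eta_{i+1}$, by (∗). Now take (9) for the dominated instance $(R,\theta')$ and apply $\sigma$. By Lemma 5, $\eta_{i+1}$ is defined in $T'$, and its value is $\Phi(r_0\theta')=\Phi(\Delta(r_0\theta))$. By linearity, (∗) holds for $i+1$.

By (∗) for $i=m$, the recipes $\xi$ and $\zeta$ are defined in $T'$, and their values in $T'$ are equal if their values in $T$ are. Hence $T\sqsubseteq T'$. ∎

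## 7 Lower Bounds

In this section we show that accumulation at a positive level changes the picture. We use private function symbols as relations, and write $Q(\bar t)$ for $I(Q(\bar t))$.

**Theorem 4.** *Authentication and equivalence are undecidable for stratified theories with levels 0 and 1 only.*

The proof represents a word by the sum of the edges of a labeled path. This representation is faithful if the vertices are distinct. Clauses cannot test distinctness, so we compute a second sum that vanishes unless the vertices are linearly independent.

*Proof.* We reduce from Post's correspondence problem. Given pairs $(u_k,v_k)$ of non-empty words, take a finite automaton in which each transition appends one letter to one of two words, and whose accepting runs produce exactly the pairs $(u_{k_1}\cdots u_{k_n},\,v_{k_1}\cdots v_{k_n})$ with $n\ge1$.

We use a unary symbol $f$, a binary symbol $\alpha$ for each letter $\alpha$, a relation $\mathit{Sh}$, and a relation $Q_s$ for each state $s$. Lower-case variables and the positions of $f$ and $\alpha$ have level 0. Upper-case variables have level 1, and the positions of the relations have the levels of the variables that occur in them. The clauses are
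$$
\begin{aligned}
I(q)&\to \mathit{Sh}(q,0,0),\\
\mathit{Sh}(q,Z,Y),\ I(v)&\to \mathit{Sh}(q,\ Z\oplus f(v),\ Y\oplus f(v\oplus q)),\\
&\to Q_{s_0}(0,0,f(0),0,0,f(0)),\\
Q_s(p,X,Z,p',X',Z'),\ \mathit{Sh}(q,Z,Y)&\to Q_t(q,\ X\oplus\alpha(p,q),\ Z\oplus Y,\ p',X',Z').
\end{aligned}
$$
Here $s_0$ is the initial state. The last clause is present for every transition from $s$ to $t$ that appends $\alpha$ to the first word. Transitions for the second word act in the same way on the last three arguments.

The fact $\mathit{Sh}(q,Z,Y)$ is derivable exactly if $q$ is derivable, $Z$ is an XOR of terms $f(v)$ with $v$ derivable, and $Y$ results from $Z$ by replacing each summand $f(v)$ with $f(v\oplus q)$. Consequently the derivable facts $Q_s(\dots)$ correspond to the runs that reach $s$. If the first word of the run is $\alpha_1\cdots\alpha_m$, then the first three arguments are
$$q_m,\qquad X=\bigoplus_{j=1}^m\alpha_j(q_{j-1},q_j),\qquad Z=\bigoplus_{J\subseteq\{1,\dots,m\}}f\Big(\bigoplus_{j\in J}q_j\Big),$$
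where $q_0=0$ and $q_1,\dots,q_m$ are arbitrary derivable messages. The same holds for the second word.

If $q_1,\dots,q_m$ are linearly dependent, every term in the expression for $Z$ occurs an even number of times, so $Z=0$. Otherwise $Z\ne0$, and $X$ is the set of labeled edges of a simple directed path that starts at $0$.

It follows that the correspondence problem has a solution if and only if

> **(†)** some fact $Q_s(p,X,Z,p',X,Z')$ with $s$ accepting, $Z\ne0$ and $Z'\ne0$ is derivable.

Indeed, given a solution, we use the same sequence of distinct names for both words. Conversely, two simple paths from $0$ with the same labeled edges spell the same word.

For authentication, add the clauses $Q_s(p,X,Z,p',X,Z')\to I(0)$ for accepting $s$, carrying the events $\mathsf{begin}(Z)$, $\mathsf{begin}(Z')$ and $\mathsf{end}(0)$. The resulting theory $T$ is stratified, and it violates authentication exactly if (†) holds.

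For equivalence, obtain $T'$ from $T$ by changing the conclusion of these last clauses to
$$g(Z,Z')\oplus g(Z,0)\oplus g(0,Z')\oplus g(0,0),$$
where $g$ is a new symbol with positions of level 1. This sum is $0$ exactly if $Z=0$ or $Z'=0$. If (†) fails, then by induction on recipes, the same recipes are defined in $T$ and $T'$ and they have the same values.

If (†) holds, the correspondence problem has a solution. The derivation described above then gives a recipe whose value is $0$ in $T$ and non-zero in $T'$. ∎

The remaining entries of the table in Section 1 follow from the next theorem, which is proved in Appendix B.

**Theorem 5.** *Secrecy and authentication are 2-EXPTIME-hard for finitely stratified theories in which $\oplus$ does not occur. For arbitrary finitely stratified theories, secrecy cannot be decided in elementary time.*

These results limit every reduction in the style of [18] that turns finitely stratified theories into finitely stratified theories without XOR. Such a reduction cannot run in elementary time if it preserves secrecy. It cannot be computable at all if it preserves authentication or equivalence.

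## Appendix A. Proofs for Section 3

**Proof of Lemma 1.** For a set $H$ of compound messages, let $G_\ell(H)$ consist of the elements of $G_\ell$ whose compound summands all lie in $H$. Let $H_i$ be the least set that contains $f(u_1,\dots,u_n)$ whenever $u_k\in K_i+G_{\mathrm{lv}(f,k)}(H_i)$ for all $k$. Put $A^i_\ell=K_i+G_\ell(H_i)$.

We have $H_i\subseteq H_{i+1}$. The set $A^i_\ell$ is closed under adding constants, and it is a subspace if $\ell$ is wide. Since $H_i$ is least, the $k$th argument of any element of $H_i$ with head $f$ lies in $A^i_{\mathrm{lv}(f,k)}$.

We show by induction on $i$ that *every compound summand of an element of $K_i$ lies in $H_i$*. For $i=0$ there are no such summands. Assume the statement for $i$. It then also holds for the elements of each $A^i_\ell$.

Let $\theta=\theta_{i+1}$. Call a variable $x$ of $R_{i+1}$ *good* if $x\theta\in A^i_{\mathrm{lv}(x)}$. In the course of the induction step we show that all variables are good, which proves the lemma.

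*Step 1. If all variables of a compound subterm $t$ of a premise or the conclusion are good, then $t\theta\in H_i$.*

We use induction on $t$. Let $e$ be an argument of $t$ at a position of level $\ell$. We need $e\theta\in A^i_\ell$. If $\ell$ is wide, then by (S1) the instance of each summand of $e$ lies in the subspace $A^i_\ell$. If $\ell$ is thin, then $e$ is $x\oplus c$ with $c\in C$, or $e$ consists of constants and at most $w$ compound terms of rank at most $\ell$. In both cases $e\theta\in A^i_\ell$.

In particular, all ground compound subterms of the premises lie in $H_i$.

*Step 2. Matched variables are good.*

Descend from the premise to the occurrence of $x$ given by (S2). Each sum on the way has the form $t\oplus g$, where $g$ is ground and $t$ is a single summand. We maintain that the instance of this sum lies in $K_i$ if the sum is the premise, and in $A^i_\ell$ if it is an argument of level $\ell$.

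If $t$ is compound, then $t\theta$ is a summand of $(t\oplus g)\theta$ or of $g$. So $t\theta\in H_i$, its arguments lie in the corresponding sets $A^i_\ell$, and we can continue.

Eventually we reach an argument $x\oplus g$ of level $\ell=\mathrm{lv}(x)$. If $\ell$ is wide, then $g\in A^i_\ell$. If $\ell$ is thin, then $g\in C$. In both cases $x\theta\in A^i_\ell$.

*Step 3. All variables are good.*

We use induction on the level. By Step 2 we may assume that $x$ is masked by a premise $r=x\oplus c\oplus t_1\oplus\dots\oplus t_p$. The variables of the $t_j$ have lower levels and hence are good. By Step 1, $t_j\theta\in H_i$. These terms have rank at most $\mathrm{lv}(x)$, and $p\le w$. Since $r\theta\in K_i$, we obtain
$$x\theta=r\theta\oplus c\oplus t_1\theta\oplus\dots\oplus t_p\theta\in A^i_{\mathrm{lv}(x)}.$$

By Steps 1 and 3, all compound summands of the conclusion $r_0\theta$ lie in $H_i\subseteq H_{i+1}$. This completes the induction. ∎

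## Appendix B. Proofs for Section 7

**Proof of Theorem 5.** An *order of length $L$ at level $\ell$* consists of relations $\mathit{Fst}$, $\mathit{Lst}$ and $\mathit{Suc}$, with positions of level $\ell$, whose derivable facts describe the first element, the last element and the successor relation of a linear order on $L$ messages. Its domain is defined by $\mathit{Fst}(x)\to \mathit{Dom}(x)$ and $\mathit{Suc}(x,y)\to \mathit{Dom}(y)$. Two constants give an order of length 2 at level 0.

Given such an order, the standard Datalog simulation of Turing machines [11] describes a deterministic computation on $L$ time points and $L$ tape cells. It uses polynomially many clauses, and the arguments of their relations are variables. We give these variables and positions level $\ell$, and let an accepting state yield $I(s)$ for a constant $s$. It therefore suffices to build long orders.

*Without XOR.* Let $p$ be a new binary symbol with positions of level $\ell$. The clauses
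$$
\begin{aligned}
\mathit{Fst}(x)&\to \mathit{Fst}'(p(x,x)),\\
\mathit{Lst}(x)&\to \mathit{Lst}'(p(x,x)),\\
\mathit{Dom}(x),\mathit{Suc}(y,z)&\to \mathit{Suc}'(p(x,y),p(x,z)),\\
\mathit{Suc}(x,x'),\mathit{Lst}(y),\mathit{Fst}(z)&\to \mathit{Suc}'(p(x,y),p(x',z))
\end{aligned}
$$
define the lexicographic order, which has length $L^2$, at level $\ell+1$. After $n$ rounds the length is $2^{2^n}$. So secrecy is 2-EXPTIME-hard. Adding the clause $I(s)\to I(0)$ with the event $\mathsf{end}(0)$ gives the same bound for authentication.

*With XOR.* Let $e$ be a new unary symbol whose position has level $\ell$, and let $X$ and $Y$ have level $\ell+1$. Consider the clauses
$$
\begin{aligned}
\mathit{Fst}(x)&\to \mathit{Lo}(x,0), &
\mathit{Lo}(x,X),\mathit{Suc}(x,y)&\to \mathit{Lo}(y,X\oplus e(x)),\\
\mathit{Lst}(x)&\to \mathit{Hi}(x,0), &
\mathit{Hi}(y,Y),\mathit{Suc}(x,y)&\to \mathit{Hi}(x,Y),\\
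&& \mathit{Hi}(y,Y),\mathit{Suc}(x,y)&\to \mathit{Hi}(x,Y\oplus e(y)),\\
&\to \mathit{Fst}'(0), &
\mathit{Lo}(x,X),\mathit{Lst}(x)&\to \mathit{Lst}'(X\oplus e(x)),\\
&& \mathit{Lo}(x,X),\mathit{Hi}(x,Y)&\to \mathit{Suc}'(X\oplus Y,\ e(x)\oplus Y).
\end{aligned}
$$
Here $\mathit{Lo}(x,X)$ says that $X$ is the XOR of all $e(y)$ with $y<x$. Similarly, $\mathit{Hi}(x,Y)$ says that $Y$ is the XOR of some of the $e(y)$ with $y>x$. Thus $\mathit{Suc}'$ increments a binary counter with $L$ bits, and we obtain an order of length $2^L$ at level $\ell+1$.

In both constructions all variables are matched and (S1) holds. After $n$ rounds of the second construction, which take $O(n)$ clauses, the length is a tower of $n$ exponentials. By the time hierarchy theorem, secrecy has no elementary decision procedure. ∎
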